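\documentclass[11pt]{amsart}
\usepackage{times}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{a4wide}

\title{Generalized distances of binary codes with logarithmic redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{defi}{Definition}[section]
\newtheorem{definition}[defi]{Definition}
\newtheorem{proposition}[defi]{Proposition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{corollary}[defi]{Corollary}
\newtheorem{remark}[defi]{Remark}
\newtheorem{lemma}[defi]{Lemma}

\newcommand{\F}{{\mathbb{F}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\G}{{\mathcal{G}}}
\newcommand{\E}{{\mathcal{E}}}
\newcommand{\rr}{\overline{r}}
\newcommand{\cc}{\mathbf{c}}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}

\begin{abstract}
Fix $\alpha>0$ and $k\geq 2$, and let $n$ be large. We show that the
best generalized Hamming distance of $k$ points attainable by a binary
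code with at least $2^n/n^{\alpha}$ words is $\alpha k+O(\alpha+\log k)$.
If $\alpha$ is irrational and is not a Liouville number, it is $\alpha k$
up to an error bounded independently of $k$.
\end{abstract}

\maketitle

\section{Introduction}

In the binary Hamming space $H_n:=\F_2^n$ there are several ways to
measure how far apart $k$ points $x_1,\dots,x_k$ are. Bachoc and
Z\'emor \cite{BZ} compare three of them. The {\em generalized Hamming
distance} $d$, which comes from \cite{W,CLZ}, counts the coordinates on
which the points do not all agree. The {\em radius} is
$r=\min_y\max_i d(y,x_i)$, and the {\em average radius} is
$\rr=\min_y\frac1k\sum_i d(y,x_i)$. For $f=d,r,\rr$, let $f_{k-1}(C)$ be
the least value of $f$ on $k$ distinct words of a code $C$, and let
$A_{k-1}(n,f,m)$ be the largest size of a code with $f_{k-1}(C)\geq m$.
The condition $d_{k-1}(C)\geq m$ says that $m-1$ erasures can always be
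decoded with a list of at most $k-1$ words.

The three functions satisfy $d\leq k\rr\leq kr$, and the Hamming bound for
$d$ is obtained in \cite{BZ} by passing through these inequalities. We
ask how much is lost on the way. The natural range for this question is
that of redundancy $\alpha\log n$ with $\alpha$ fixed (logarithms are
in base $2$), since there the Hamming bound for $r$ is matched by BCH codes. Let
\begin{equation*}
D_k(n,\alpha):=\max\{d_{k-1}(C) : C\subset H_n,\ |C|\geq 2^nn^{-\alpha}\}.
\end{equation*}
For large $n$, random coding and the Hamming bound give
\begin{equation}\label{classical}
\alpha(k-1)\leq D_k(n,\alpha)\leq (\lfloor\alpha\rfloor+1)k.
\end{equation}
As functions of $\alpha$, these are a line and a staircase. When
$\alpha$ is not an integer, the staircase is the truth for $k=2,3$. With
$kr$ or $k\rr$ in place of $d$, it is the truth for every $k$. Does some
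family of codes follow the staircase for $d$ and large $k$, or at
least beat random coding by an amount proportional to $k$?

We show that there is no such family. For all $\alpha>0$ and $k\geq2$,
and for $n$ large in terms of $\alpha$ and $k$,
\begin{equation}\label{main1}
D_k(n,\alpha)<\alpha(k+27)+600\log k.
\end{equation}
For almost every $\alpha$ the logarithm disappears. If $\alpha$ is
irrational and is not a Liouville number, there is a constant $c(\alpha)$
such that, for all $k\geq 2$ and $n$ large in terms of $\alpha$ and $k$,
\begin{equation}\label{main2}
\alpha(k-1)\leq D_k(n,\alpha)\leq \alpha k+c(\alpha).
\end{equation}
So at such a redundancy the best code corrects only a bounded number
of erasures more than random coding guarantees, whatever the list size.
The proof runs the continued fraction algorithm of $\alpha$ on
configurations of codewords. Each round adds to the error term, and the
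additions form a convergent series when $\alpha$ is not too well
approximable.

Codes with $d_{k-1}(C)\geq m$ are the sets with fewer than $k$ points in
every subcube of dimension $m-1$. For fixed $k$ and $m$ they were studied
by Johnson and Talbot \cite{JT}, Ellis, Ivan and Leader \cite{EIL} and
Alon \cite{A}. These works concern codes of positive density, for
which $k$ must be exponential in $m$ \cite{JT}.

The work closest to ours is on the problem of Brown, Erd\H{o}s and
S\'os \cite{BES}, which asks for $k$ edges on few vertices in a
hypergraph of given density. For graphs of density $n^{-\alpha}$, the
leading term $\alpha k$ follows from work of Janzer, Sudakov and Tomon
\cite{JST}. The second term has mostly been studied for integer exponents.
For triple systems with $\varepsilon n^2$ edges, S\'ark\"ozy and Selkow
\cite{SaSe} obtained $k+O(\log k)$ vertices, and this was improved to
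$k+O(\log k/\log\log k)$ in \cite{CGLS}. Janzer, Methuku, Milojevi\'c and
Sudakov \cite{JMMS} obtained $k+\lfloor\log k\rfloor+38$ vertices from only
$n^{2-\varepsilon(k)}$ edges. Our Theorem~\ref{th hyper} gives a {\em
bounded} second term for every irrational non-Liouville $\alpha$ and
every uniformity larger than $\alpha+1$. To our knowledge this is new
even for graphs. It does not improve the above results on triple systems.

Several of our tools are borrowed. The function
$\#\text{vertices}-\alpha\,\#\text{edges}$ with irrational $\alpha$ is that
of Shelah and Spencer \cite{ShSp}. The alternative between gluing two
copies of a configuration and finding a sunflower, and the use of
repeated doubling, come from \cite{JMMS}. Conditionally independent
gluing is standard in work on Sidorenko's conjecture \cite{Sz}. Rooted
graphs of prescribed density, and operations that change this density,
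are used by Bukh and Conlon \cite{BC} and by Kang, Kim and Liu
\cite{KKL}. What we add is a renormalization which makes the cost of
successive gluings tend to zero.

Section~\ref{bounds} goes over the classical bounds.
Section~\ref{patterns} introduces the configurations that we look for,
and Section~\ref{random} the operations on their random copies.
Section~\ref{frames} carries out the renormalization. The bounds are
deduced and discussed in Section~\ref{results}.

\section{The classical bounds}\label{bounds}

Our upper bounds only use the codewords on one sphere.

\begin{lemma}\label{sphere}
Let $|C|\geq 2^nn^{-\alpha}$ and $1\leq u\leq n$. There is $y\in H_n$
such that the supports of the words $x-y$, for $x\in C$ with $d(x,y)=u$, form
a $u$-uniform hypergraph with at least $n^{-\alpha}\binom nu$ edges. If
$k$ of these edges lie in a set of $v$ vertices, then $d_{k-1}(C)\leq v$.
\end{lemma}

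\begin{proof}
The average number of edges over $y$ is $|C|2^{-n}\binom nu$. The $k$
codewords agree with $y$ outside the $v$ coordinates.
\end{proof}

The next proposition is well known in substance, see \cite{CLZ,BZ}.

\begin{proposition}\label{prop classical}
Let $\alpha>0$, $t=\lfloor\alpha\rfloor$ and $k\geq 2$.
\begin{enumerate}
\item For $n\geq m\geq 1$ we have $A_{k-1}(n,d,m)\geq 2^{n-m-1}n^{-(m-1)/(k-1)}$.
Hence $D_k(n,\alpha)\geq\alpha(k-1)$ for large $n$.
\item For large $n$, every code with $|C|\geq 2^nn^{-\alpha}$ satisfies
$\frac1k d_{k-1}(C)\leq\rr_{k-1}(C)\leq r_{k-1}(C)\leq t+1$.
\item If $\alpha$ is not an integer and $n$ is large, some such code has
$\rr_{k-1}(C)=t+1$. For $k=2,3$ it has $d_{k-1}(C)=(t+1)k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) At most $2^nn^{m-1}2^{(m-1)(k-1)}$ sets of $k$ words have $d<m$. Keep
each word independently with probability $p=2^{-m}n^{-(m-1)/(k-1)}$, then
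delete one word from each such set that was kept entirely. On average at
least $2^np/2$ words remain. For the second claim take $m=\lceil\alpha(k-1)\rceil$.

(ii) By Lemma~\ref{sphere}, some sphere of radius $t+1$ contains $k$ codewords.

(iii) A shortened extended BCH code has minimum distance at least $2t+2$ and at least
$2^{n-1}(2n)^{-t}$ words. Averaging $d(y,x_i)+d(y,x_j)\geq 2t+2$ over
pairs gives $\rr\geq t+1$. For $k=2,3$ we have $d=k\rr$ \cite[Section 3.4]{BZ}.
\end{proof}

\section{Patterns and their deficiency}\label{patterns}

From here to the end of Section~\ref{frames}, $\alpha>0$ is irrational.

\subsection{Continued fractions.}

Write $\alpha=[a_0;a_1,a_2,\dots]$. Define $\cc_j=(p_j,q_j)$ by
\begin{equation*}
\cc_{-1}=(1,0),\qquad \cc_0=(a_0,1),\qquad \cc_{j+1}=a_{j+1}\cc_j+\cc_{j-1}.
\end{equation*}
The {\em value} of $(v,e)\in\Z^2$ is $v-\alpha e$. We recall from
\cite{K} that $\cc_{j-1},\cc_j$ is a basis of $\Z^2$, and that the value of
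$\cc_j$ is $(-1)^{j+1}\eta_j$, where
\begin{equation*}
0<\eta_j\leq 1/q_{j+1},\qquad \eta_{j-1}=a_{j+1}\eta_j+\eta_{j+1}.
\end{equation*}
We call {\em primitive} the vectors $\cc_{i-1}+M\cc_i$ with $i\geq 0$ even
and $0\leq M\leq a_{i+1}$. They have positive value.

\begin{lemma}\label{primitive}
A primitive vector is not the sum of two vectors of $\Z_{\geq0}^2$ of positive value.
\end{lemma}

\begin{proof}
Suppose that $\mathbf z=\cc_{i-1}+M\cc_i$ is such a sum. Since
$\mathbf z,\cc_i$ is a basis of $\Z^2$, one of the two terms is
$b\mathbf z+b'\cc_i$ with $b\leq 0$. Its value is positive and that of $\cc_i$ is
negative, so $b'<0$. Its second coordinate is then negative, a contradiction.
\end{proof}

Our error term is the following sum. For $k\geq2$ let $L_j:=\log(2\min(a_j,k))$ and
\begin{equation}\label{def S}
S_k(\alpha):=L_1+\sum_{j=1,3,5,\dots}\frac{L_{j+2}}{q_j}.
\end{equation}

\begin{proposition}\label{prop S}
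We have $1\leq S_k(\alpha)\leq 3\log(2k)$. If $\alpha$ is not a Liouville
number, then $S_k(\alpha)$ is bounded independently of $k$.
\end{proposition}

\begin{proof}
Since $q_{j+2}\geq 2q_j$, the sum of $1/q_j$ over odd $j\geq1$ is at most $2$.
This gives the first claim. If $\alpha$ is not a Liouville number, there are
$c,\tau>0$ with $|q\alpha-p|\geq cq^{-\tau}$ for all integers $p$ and $q\geq1$.
Then $q_{j+1}\leq q_j^\tau/c$, so $L_{j+2}\leq\log(2q_{j+2})=O_\alpha(\log (2q_j))$.
The series $\sum\log(2q_j)/q_j$ converges.
\end{proof}

\subsection{Deficiency and width.}

A {\em pattern} is a finite uniform hypergraph $F$. We also write $F$ for its
vertex set. For $S\subset F$, let $e(S)$ be the number of edges inside $S$.

\begin{definition}
The deficiency of $S$ is $\Delta(S):=|S|-\alpha e(S)$. For $X,U\subset F$,
the type of $X$ over $U$ is $(|X\setminus U|,\,e(X\cup U)-e(U))$. Its value is
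\begin{equation*}
\Delta(X|U):=\Delta(X\cup U)-\Delta(U).
\end{equation*}
The set $U$ is closed if $\Delta(X|U)\geq 0$ for all $X$.
The width $w(X|U)$ is the least $w$ for which $X\setminus U$ can be ordered so
that $\Delta(P|U)\leq w$ for every initial segment $P$, the empty
and the full one included. We put $w(X):=w(X|\emptyset)$.
\end{definition}

The function $e$ is supermodular, so
\begin{equation}\label{submod}
\Delta(X|U)\leq\Delta(X)-\Delta(X\cap U).
\end{equation}
Concatenating two orders gives
\begin{equation}\label{concat}
w(U\cup X)\leq\max\{w(U),\ \Delta(U)+w(X|U)\}.
\end{equation}

\begin{lemma}\label{width}
A pattern with at least $k$ edges and width at most $W$ has $k$ edges on at
most $\alpha(k-1)+W+1$ vertices.
\end{lemma}

\begin{proof}
The longest initial segment $P$ with $e(P)<k$ has $|P|\leq\alpha(k-1)+W$.
Add the next vertex.
\end{proof}

\section{Random copies of a pattern}\label{random}

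Fix integers $k\geq2$ and $\ell\geq1$, and let $u:=a_0+\ell+1$. All patterns are
now $u$-uniform. For even $j\geq0$ define
\begin{equation}\label{def W}
\kappa_0:=7u+2^{2-\ell}\min(a_1,k),\qquad
\kappa_{j+2}:=\kappa_j+\frac{20L_{j+3}}{q_{j+1}},\qquad
W:=4\sup_j\kappa_j.
\end{equation}
In this section and the next we work under the following assumption,
which will lead to a contradiction.

\begin{itemize}
\item[(H)] {\em For infinitely many $n$ there is a $u$-uniform hypergraph $\G=\G_n$
with $n$ vertices and at least $n^{-\alpha}\binom nu$ edges, which does not
have $k$ edges on at most $\alpha(k-1)+W+1$ vertices.}
\end{itemize}

Limits are taken along these $n$, and patterns never depend on $n$. A {\em
homomorphism} $F\to\G$ maps every edge onto an edge, and an {\em embedding}
is an injective homomorphism. By Lemma~\ref{width},
\begin{equation}\label{forbidden}
\text{no pattern with at least $k$ edges and width at most $W$ embeds in $\G$.}
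\end{equation}

For a random variable $X$ with finite range and law $p_X$, let $h(X)$ be the
random variable $-\log p_X(X)/\log n$. We write $\xi\gtrsim\xi'$ if
$\Pr(\xi<\xi'-\varepsilon)\to0$ for every $\varepsilon>0$. If $X$ takes at
most $n^\nu$ values, then $\Pr(h(X)>\nu+\varepsilon)\leq n^{-\varepsilon}$, so
$h(X)\lesssim\nu$.

\begin{definition}
A random copy of $F$ is a random homomorphism $\Phi:F\to\G$ which is
injective with probability tending to $1$. Its restriction to $U\subset F$ is
written $\Phi_U$. A vertex $v$ is spread over $U$ if
\begin{equation*}
\mathbb E\,\max_z\Pr(\Phi(v)=z\mid\Phi_U)\to0.
\end{equation*}
The copy $\Phi$ is spread over $U$ if every $v\notin U$ is.
\end{definition}

The maximum is a convex function, so a vertex that is spread over $U$ is
spread over every subset of $U$.

\subsection{Gluing.}

Let $F_1$ and $F_2$ be patterns which intersect in $U$ and have the same edges
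inside $U$. Let $\Phi_1,\Phi_2$ be random copies of them with the same law
on $U$. To {\em glue} them along $U$ is to make them equal on $U$ and
conditionally independent given their values on $U$.

\begin{lemma}\label{glue}
If $\Phi_2$ is spread over $U$, gluing gives a random copy $\Phi$ of $F_1\cup F_2$, and
\begin{equation*}
h(\Phi)=h(\Phi_1)+h(\Phi_2)-h(\Phi_U).
\end{equation*}
\end{lemma}

\begin{proof}
The formula expresses conditional independence. For $v\in F_2\setminus U$
and $v'\in F_1$, the probability that $\Phi(v)=\Phi(v')$ is at most
$\mathbb E\max_z\Pr(\Phi(v)=z\mid\Phi_U)$.
\end{proof}

\subsection{Primitive extensions are spread.}

\begin{lemma}\label{spread}
Let $\Phi$ be a random copy of a pattern $F$ with $w(F)\leq W/2$. Let $U$ be a closed
set, all of whose subsets have nonnegative deficiency. Assume that the type of $F$
over $U$ is primitive and that $h(\Phi)-h(\Phi_U)\gtrsim\Delta(F|U)$.
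Then $\Phi$ is spread over $U$.
\end{lemma}

\begin{proof}
By \eqref{submod}, every subset of $F$ has nonnegative deficiency.
Call {\em sunflower with core $U'\subsetneq F$} a family of $k$ embeddings of
$F$ that agree on $U'$ and have pairwise disjoint images outside $U'$.

We claim that there is no sunflower whose core $U'$ strictly contains $U$.
Since $U$ is closed and $\alpha$ is irrational, $\Delta(U'|U)>0$. Types add up, so
Lemma~\ref{primitive} gives $\Delta(F|U')\leq0$. In particular some edge of
$F$ is not inside $U'$. A sunflower thus embeds a pattern with at
least $k$ edges, made of $k$ copies of $F$ identified along $U'$. Order its vertices
copy after copy, each time following an optimal order of $F$. Initial
segments of the first copy have deficiency at most $w(F)$. Each further
complete copy adds $\Delta(F|U')\leq 0$. An initial segment $P$ of a further copy adds
$\Delta(P|U')\leq\Delta(P)\leq w(F)$, by \eqref{submod}. So the width is at most
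$2w(F)\leq W$, contradicting \eqref{forbidden}.

There is a constant $c=c(F,k)$ such that any $c$ distinct embeddings of $F$ contain a
sunflower. Indeed, at most $|F|!$ embeddings have the same image. By the
Erd\H{o}s--Rado lemma \cite{ER}, any sufficiently large family of sets of size $|F|$ contains
$k\,|F|!$ sets whose pairwise intersections all equal one set $Z$. Among the corresponding embeddings,
$k$ have the same inverse on $Z$.

Let $v\notin U$. It follows that fewer than $c$ embeddings take prescribed values on
$U\cup\{v\}$. Put $\gamma=\Delta(F|U)/2>0$. With probability $1-o(1)$, $\Phi$
is an embedding whose conditional probability given $\Phi_U$ is at most $n^{-\gamma}$.
Hence $\mathbb E\max_z\Pr(\Phi(v)=z\mid\Phi_U)\leq cn^{-\gamma}+o(1)$.
\end{proof}

\subsection{Fixing the roots.}

\begin{lemma}\label{select}
Let $\Phi$ be a random copy of $F=K\sqcup A\sqcup B\sqcup I$, where
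$K=R\sqcup R'\sqcup R''$. Let $\beta,\theta>0$ and assume that
\begin{gather*}
h(\Phi_{R\cup A})-h(\Phi_R)\gtrsim\beta,\qquad
h(\Phi_{R'\cup B})-h(\Phi_{R'})\gtrsim\beta,\\
h(\Phi)\gtrsim h(\Phi_{R\cup A})+h(\Phi_{R'\cup B})+h(\Phi_{R''})-\theta.
\end{gather*}
Then there is a family of at least $n^{2\beta-\theta-o(1)}$ embeddings of $F$
which agree on $K$, and which have at most $n^\beta$ distinct restrictions to each
of $A$ and $B$.
\end{lemma}

\begin{proof}
Choose $\varepsilon=\varepsilon(n)\to0$ so that, with probability at least $1/2$,
$\Phi$ is injective and the three inequalities hold up to $\varepsilon$. Call
these values of $\Phi$ good. Put $N=\lfloor n^{\beta-\varepsilon}\rfloor$.

Draw $\rho,\rho',\rho''$ independently from the laws of
$\Phi_R,\Phi_{R'},\Phi_{R''}$. Then draw, all independently, $N$ samples of
$\Phi_A$ given $\Phi_R=\rho$ and $N$ samples of $\Phi_B$ given $\Phi_{R'}=\rho'$.
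Keep the good embeddings that extend $\rho,\rho',\rho''$ and whose
restrictions to $A$ and $B$ were both sampled. An outcome of probability $p\leq1/N$
is among $N$ samples with probability at least $Np/2$. Hence a good $\phi$ is kept
with probability at least
\begin{equation*}
\frac{N^2}{4}\Pr(\Phi_{R\cup A}=\phi_{R\cup A})\Pr(\Phi_{R'\cup B}=\phi_{R'\cup B})
\Pr(\Phi_{R''}=\phi_{R''})\geq\frac{N^2}{4}n^{-\theta-\varepsilon}\Pr(\Phi=\phi).
\end{equation*}
On average at least $N^2n^{-\theta-\varepsilon}/8$ embeddings are kept.
\end{proof}

\section{Frames}\label{frames}

A frame is a bipartite graph simulated inside $\G$. Its vertices
are copies of sets $A$ and $B$ of deficiency $\beta$ over a fixed set $K$, and each of its edges
lowers the deficiency by $\theta$. It has at most $n^\beta$ vertices on each side
and density about $n^{-\theta}$. From one frame we shall build
another with smaller $\beta$ and $\theta$, at a cost proportional to $\beta$.

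Let $F=K\sqcup A\sqcup B\sqcup I$. An edge is a {\em link} if it is neither inside
$K\cup A$ nor inside $K\cup B$. For $K\subset S\subset F$ let
\begin{equation*}
\lambda(S):=|S\cap I|-\alpha\cdot\#\{\text{links inside }S\}.
\end{equation*}

\begin{definition}\label{def frame}
Let $j\geq0$ be even, $\theta=\eta_j$ and $\beta=\eta_j+\eta_{j+1}$. A frame of
level $j$ is a pattern $F=K\sqcup A\sqcup B\sqcup I$ with the following properties.
\begin{enumerate}
\item $A$ and $B$ have type $\cc_{j+1}-\cc_j$ over $K$, $|I|=p_j$, and there are
$q_j$ links. In particular $\Delta(A|K)=\Delta(B|K)=\beta$ and $\lambda(F)=-\theta$.
\item All subsets of $K$ have nonnegative deficiency, and $\Delta(Y|K)\geq\beta$
for every nonempty subset $Y$ of $A$ or of $B$.
\item $\lambda(S)\geq-\theta$ for all $S\supset K$, and $\lambda(S)\geq0$ if $S$ is
disjoint from $A$ or from $B$.
\item $w(K)\leq2\kappa_j$, and each of $\Delta(K)$, $w(A|K)$, $w(B|K)$,
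$w(I|K\cup A\cup B)$ is at most $\kappa_j$.
\item There is a family $\E$ of at least $n^{2\beta-\theta-o(1)}$ embeddings of $F$
which agree on $K$, and which have at most $n^\beta$ distinct restrictions to each of $A$ and $B$.
\end{enumerate}
\end{definition}

\subsection{The first frame.}

\begin{proposition}\label{first}
Under {\rm (H)} there is a frame of level $0$.
\end{proposition}

\begin{proof}
Here $\theta=\alpha-a_0$ and $\beta=1-(a_1-1)\theta$. If $a_1=1$, let $F$ be
a single edge, with $|K|=\ell-1$, $|A|=|B|=1$ and $|I|=a_0$. Properties (i)--(iv)
are immediate, and for (v) we take the embeddings with the most frequent
restriction to $K$. Assume now that $a_1\geq2$.

Let $\Psi$ be a uniformly random embedding of a single edge. Its law is invariant
under permutations of the $u$ vertices, and $h(\Psi)\gtrsim\ell+1-\theta$. An edge
has the primitive type $\cc_{-1}+\cc_0$ over any $\ell$ of its vertices. By
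Lemma~\ref{spread}, $\Psi$ is spread over any $\ell$ vertices, hence over any one vertex.

A {\em star} is a pattern made of a center $x$, a set $R$ of roots, and private
vertices. Each edge consists of $x$, of $\ell$ roots, and of $a_0$ private vertices that
lie in no other edge. A star with $M$ edges has deficiency $|R|+1-M\theta$. Taking the
roots, then $x$, then the private vertices edge by edge, we see that its width over $R$ is at most $1+a_0$.

Let $M_0=\min(a_1-1,k)$. We construct a star with $M_0$ edges and at most
$3\ell+2^{1-\ell}M_0$ roots, with a random copy $\Phi$ such that
$h(\Phi)\gtrsim|R|+1-M_0\theta$ and $\Phi$ has the law of $\Psi$ on each edge. We
start from one edge, with roots $\rho_1,\dots,\rho_\ell$, and use two moves.
\begin{itemize}
\item[(a)] Glue a copy of $\Psi$ along $x$ and $\ell-1$ roots of an existing edge, the
omitted root being $\rho_1$ or one of its replacements. This changes $M$ to $M+1$.
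\item[(b)] Take $i\geq2$ such that $\rho_i$ lies in all edges. Glue two copies of $\Phi$
along $U=\{x\}\cup R\setminus\{\rho_i\}$. This changes $M$ to $2M$.
\end{itemize}
Each move adds one root, and (b) can be used $\ell-1$ times. Let
$b=\min(\ell-1,\lfloor\log M_0\rfloor)$. We reach $\lfloor M_0/2^b\rfloor$ edges
by (a), and then $M_0$ edges by at most $2b$ moves that follow the binary digits of $M_0$.
This gives the announced number of roots. All these stars have width at most $\kappa_0$.

In (b), the set $U$ contains no edge, and the star has the primitive type
$\cc_{-1}+M\cc_0$ over $U$. A set that completes $M'\geq1$ edges over $U$ has
deficiency at least $1-M'\theta>0$ over $U$, so $U$ is closed. Since $h(\Phi_U)\lesssim|U|$,
Lemma~\ref{spread} shows that $\Phi$ is spread over $U$. So Lemma~\ref{glue} applies
to both moves, and it preserves the lower bound on $h$. The star is constructed. By \eqref{forbidden} we have
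$M_0<k$, so $M_0=a_1-1$. Every vertex lies in an edge with $x$, so the copy is spread over $\{x\}$.

Now take one edge $\{x,x'\}\sqcup R''\sqcup I$, with $|R''|=\ell-1$ and $|I|=a_0$, and its random copy
$\Psi$. Glue one such star at $x$ and another at $x'$. Let $R,R'$ be their sets of roots, let $A,B$
be their sets of other vertices, and let $K=R\cup R'\cup R''$. The set $K$ contains no edge and has at
most $\kappa_0$ vertices, and there is a single link. A nonempty subset of $A$ or $B$ that completes
$M'\leq M_0$ edges over $K$ has deficiency at least $1-M'\theta\geq\beta$ over $K$. Thus (i)--(iv) hold.

The first two hypotheses of Lemma~\ref{select} follow from $h(\Phi_R)\lesssim|R|$ and
$h(\Phi_{R'})\lesssim|R'|$. The third follows from Lemma~\ref{glue}, which gives
\begin{equation*}
h(\Phi)-h(\Phi_{R\cup A})-h(\Phi_{R'\cup B})\gtrsim(\ell+1-\theta)-2\gtrsim h(\Phi_{R''})-\theta.
\end{equation*}
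So (v) holds.
\end{proof}

\subsection{Graphs drawn in a frame.}

Let $F$ be a frame of level $j$. We use the notation
\begin{equation*}
\sigma=\eta_{j+1},\quad\theta'=\eta_{j+2},\quad\beta'=\eta_{j+2}+\eta_{j+3},\quad
s=a_{j+2},\quad a=a_{j+3},\quad L=L_{j+3},
\end{equation*}
so that
\begin{equation}\label{euclid}
\beta=\theta+\sigma,\qquad\theta=s\sigma+\theta',\qquad\beta'=\sigma-(a-1)\theta',
\qquad\kappa_{j+2}\geq\kappa_j+10L\beta.
\end{equation}

Let $T$ be a simple graph whose vertices are properly colored with $A$ and $B$. The
pattern $F[T]$ consists of $K$, of a copy $V_x$ of $A$ or $B$ for each vertex $x$, and of a copy
$I_{xy}$ of $I$ for each edge $xy$. Each $K\cup V_x$ carries the edges of $K\cup A$ or
$K\cup B$, and each $K\cup V_x\cup V_y\cup I_{xy}$ carries the links of $F$. A link
meets $I$, or meets both $A$ and $B$, so different edges of $T$ give different links.

For a set $U$ of vertices of $T$, let $[U]$ be the union of $K$, the $V_x$ with $x\in U$,
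and the $I_{xy}$ with $x,y\in U$. Put
\begin{equation*}
\delta(U):=\beta|U|-\theta e_T(U),\qquad\text{so that}\qquad\Delta([U]\,|\,K)=\delta(U).
\end{equation*}
We define $\delta(X|U)$, closed sets of $T$, and the width $w_\delta$ as before, with
$\delta$ in place of $\Delta$.

\begin{lemma}\label{transfer}
Let $U$ be a set of vertices of $T$.
\begin{enumerate}
\item If $U$ is closed in $T$, then $[U]$ is closed in $F[T]$.
\item If $U$ is independent, then all subsets of $[U]$ have nonnegative deficiency.
\item $w(F[T]\,|\,[U])\leq\kappa_j+\beta+w_\delta(T|U)$ and
$w(F[T])\leq2\kappa_j+\beta+w_\delta(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $S\supset K$ we have
\begin{equation}\label{sum}
\Delta(S|K)=\sum_x\Delta(S\cap V_x|K)+\sum_{xy}\lambda_{xy}(S),
\end{equation}
where $\lambda_{xy}$ is $\lambda$ computed in the copy of $F$ at the edge $xy$. Let
$\overline S$ be the set of $x$ such that $S$ meets $V_x$. By (ii) and (iii) of
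Definition~\ref{def frame}, $\Delta(S|K)\geq\delta(\overline S)$. This proves (i).
Together with \eqref{submod} and the assumption on subsets of $K$, it proves (ii).

For (iii), follow an optimal order of $T\setminus U$. At a vertex $x$, add $V_x$, and
then the sets $I_{xy}$ for the neighbors $y$ already present, one at a time. Each set is taken in its optimal
order. In \eqref{sum} the set being added contributes at most $\kappa_j$, a completed
$V_x$ contributes $\beta$, and a complete or untouched $I_{xy}$ has
$\lambda_{xy}\leq0$. This gives the first bound. The second follows from
\eqref{concat}, with $U=\emptyset$ in the first.
\end{proof}

By \eqref{euclid} and \eqref{def W}, it follows that
\begin{equation}\label{narrow}
w_\delta(T)\leq8L\beta\quad\Longrightarrow\quad w(F[T])\leq W/2.
\end{equation}

Let $\Psi$ now be a uniformly random element of $\E$. Call a random copy $\Phi$ of $F[T]$ {\em
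standard} if on each $K\cup V_x$ it has the law of $\Psi_{K\cup A}$ or $\Psi_{K\cup B}$,
according to the color of $x$, and if $h(\Phi)\gtrsim\delta(T)$. We waive the last condition
when $T$ is a single vertex. For a standard copy, property (v) of a frame gives
\begin{equation}\label{free}
h(\Phi_{[U]})\lesssim\beta|U|=\delta(U)\qquad\text{for every independent set }U.
\end{equation}

\begin{lemma}\label{leaf}
A standard copy of $F[T]$ extends to a standard copy after a leaf is attached at any
vertex $x$ of $T$. The new part is spread over $[x]$, and is conditionally independent of the old
part given $\Phi_{[x]}$.
\end{lemma}

\begin{proof}
The copy $\Psi$ is standard for a single edge. The set $K\cup A$ is closed in $F$ by
Lemma~\ref{transfer}, since $\beta-\theta>0$, and $F$ has the primitive type $\cc_{j+1}$ over it. By
Lemma~\ref{transfer}, \eqref{narrow} and \eqref{free}, Lemma~\ref{spread} applies. So $\Psi$ is spread
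over $K\cup A$, and likewise over $K\cup B$. Glue $\Psi$ along $[x]$. If $T$ is a single vertex the result is
$\Psi$. Otherwise Lemma~\ref{glue} and \eqref{free} give $h\gtrsim\delta(T)+\beta-\theta$.
\end{proof}

The edges of the next frame will be paths with $s$ inner vertices. For a set $S$ of vertices of such a
path, let $i(S)$ be the number of inner vertices in $S$, and let $\pi(S):=\beta i(S)-\theta e(S)$. Then
\begin{equation}\label{path}
\pi(S)=-\theta'\ \text{ if $S$ is the whole path},\qquad\pi(S)\geq\sigma i(S)\ \text{ otherwise}.
\end{equation}
The equality comes from \eqref{euclid}. For the inequality, fix a vertex not in $S$, and send
each edge inside $S$ to its endpoint nearer to that vertex. This is an injection into the inner
vertices of $S$.

\subsection{Lowering the deficiency of a vertex.}

The vertices of the next frame must have deficiency $\beta'$. We obtain them by
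attaching about $a$ paths to a vertex, using only about $\log a$ roots.

\begin{lemma}\label{rooted}
Let $0\leq M\leq\min(a-1,k)$. There is a bipartite graph $T$ with an independent set $R$ of roots and a
center $x\notin R$, such that the following hold with $\nu=2\log(M+1)\leq 2L$.
\begin{enumerate}
\item $T$ has $(s+1)M$ edges and $sM+1$ vertices outside $R$. Thus $\delta(T|R)=\beta-M\theta'$.
\item $\delta(Y|R)\geq\beta-M\theta'$ if $x\in Y$, and $\delta(Y|R)\geq0$ if $x\notin Y$.
\item $|R|\leq2\nu$ and $w_\delta(T|R)\leq(\nu+1)\beta$.
\item For either color of $x$, $F[T]$ has a standard copy which is spread over $[x]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $M=0$ take a single vertex. Given $(T,R,x)$ of index $M$, we have two moves.
\begin{itemize}
\item[(a)] Add new vertices $x',y_2,\dots,y_s,\rho$ and the path $x',x,y_2,\dots,y_s,\rho$,
which has $s$ inner vertices. The resulting graph $T'$ has center $x'$, roots $R\cup\{\rho\}$ and index $M+1$.
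\item[(b)] Form $T'$, and identify two copies of it along the independent set
$U=R\cup\{x'\}$. The resulting graph $T''$ has center $x'$ and index $2(M+1)$. Its roots are $R$ and the
two copies of $\rho$.
\end{itemize}
An index $M\geq2$ is reached from $\lfloor M/2\rfloor-1$ in at most two moves. So every index $M$
is reached from $0$ in at most $2\log(M+1)$ moves. We check that a move preserves (i)--(iv), where $\nu$
now counts the moves made. Property (i) is clear. Since $M+1\leq a-1$, we have
$(M+1)\theta'<\sigma$.

\smallskip
{\em Property} (ii). For $R\subset S\subset T'$ let $g(S):=\delta(S|R)-\beta|S\cap\{x',\rho\}|$.
We claim that
\begin{equation}\label{g}
g(S)\geq-(M+1)\theta',\qquad\text{and}\qquad g(S)\geq0\ \text{ unless }x',\rho\in S.
\end{equation}
If $x\notin S$, then $g(S)=\delta(S\cap T|R)+\pi\geq0$, where $\pi$ is computed on the trace of
$S$ on the new path. If $x\in S$, then $g(S)=\delta(S\cap T|R)-\beta+\pi\geq-M\theta'+\pi$. By
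\eqref{path}, $\pi=-\theta'$ if $S$ contains the whole path, and $\pi\geq\sigma$ otherwise. This
proves \eqref{g}. Now the deficiency of a set $Y$ over the roots of $T'$ or $T''$ is a sum of one value of $g$
for each copy of $T'$, plus $\beta$ if $x'\in Y$. So (ii) follows.

\smallskip
{\em Property} (iii). A move adds at most two roots. Order the other vertices of $T'$ as follows: $x'$, then
$T\setminus R$ in its optimal order, then $y_2,\dots,y_s$. Up to the end of $T\setminus R$, the deficiency over the
roots is at most $\beta+w_\delta(T|R)$. At that point it is at most $\beta+\sigma$. Each
$y_i$ adds at most $\sigma$, so it stays below $\beta+s\sigma\leq2\beta$. It ends below $\beta$, so the second
copy in $T''$ obeys the same bounds. Thus the width grows by at most $\beta$.

\smallskip
{\em Property} (iv). Give $x$ the color opposite to the one wanted for $x'$. Let $T^+$ be $T'$ with an
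auxiliary leaf $\rho_0$ attached to $\rho$. By Lemma~\ref{leaf}, the standard copy of $F[T]$ extends to a
standard copy $\Phi$ of $F[T']$, and then of $F[T^+]$. The set $U^+=R\cup\{x',\rho_0\}$ is independent. For
$S\supset U^+$, the number $\delta(S|U^+)$ equals $g(S\setminus\{\rho_0\})$, plus $\sigma$ if $\rho\in S$. So $U^+$
is closed by \eqref{g}. The type of $F[T^+]$ over $[U^+]$ is
\begin{equation*}
\big(s(M+1)+1\big)(\cc_{j+1}-\cc_j)+\big((s+1)(M+1)+1\big)\cc_j=\cc_{j+1}+(M+1)\cc_{j+2},
\end{equation*}
which is primitive. Taking $\rho_0$ and the roots first, (iii) gives
$w_\delta(T^+)\leq(6L+2)\beta\leq8L\beta$. By Lemma~\ref{transfer}, \eqref{narrow} and \eqref{free}, all
hypotheses of Lemma~\ref{spread} hold. So $\Phi$ is spread over $[U^+]$.

Now forget $\rho_0$. Every vertex of $F[T']$ outside $[U]$ is spread over $[U]$, and hence over $[x']$.
A vertex of $[R]\setminus K$ is spread over $[x]$ by induction, and its image is conditionally independent
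of $\Phi_{[x']}$ given $\Phi_{[x]}$. So it is spread over $[x]\cup[x']$, and hence over $[x']$. This proves (iv) for
$T'$. For $T''$, glue two copies along $[U]$. By Lemma~\ref{glue} and \eqref{free} we get a random copy with
$h\gtrsim2\delta(T')-\delta(U)=\delta(T'')$. Each half has the same law as before, so this copy is standard and
spread over $[x']$.
\end{proof}

\subsection{The next frame.}

\begin{proposition}\label{next}
Under {\rm (H)}, if there is a frame of level $j$, there is one of level $j+2$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{rooted} with $M=\min(a-1,k)$. The pattern $F[T]$ embeds in $\G$ for large $n$. It has at
least $M$ edges, and width at most $W/2$ by \eqref{narrow}. So $M<k$ by \eqref{forbidden}, and
$M=a-1$. Attach one more root to the center, as a leaf, and call the result $(T_1,R_1,x_1)$. By
\eqref{euclid} and Lemmas~\ref{leaf} and~\ref{rooted}:
\begin{itemize}
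\item $R_1$ is independent and closed, $|R_1|\leq5L$, $\delta(T_1|R_1)=\beta'$ and
$w_\delta(T_1|R_1)\leq3L\beta$;
\item $F[T_1]$ has the primitive type $\cc_{j+1}+(a-1)\cc_{j+2}=\cc_{j+3}-\cc_{j+2}$ over $[R_1]$;
\item for either color of $x_1$, $F[T_1]$ has a standard copy which is spread over $[x_1]$.
\end{itemize}
Let $(T_2,R_2,x_2)$ be a second such graph. Join $x_1$ to $x_2$ by a path $P$ with $s$ inner
vertices, and color the resulting graph $T^*$ properly. Put $F^*=F[T^*]$ and
\begin{equation*}
K^*=[R_1\cup R_2],\qquad A^*=[T_1]\setminus[R_1],\qquad B^*=[T_2]\setminus[R_2],
\qquad I^*=[P]\setminus[\{x_1,x_2\}].
\end{equation*}
We check the five properties of Definition~\ref{def frame}.

(i) The types of $A^*$ and $B^*$ were given above. The links of $F^*$ are the edges of $[P]$
that are not inside $[\{x_1,x_2\}]$. So the pair formed by $|I^*|$ and the number of links is
$s(\cc_{j+1}-\cc_j)+(s+1)\cc_j=\cc_{j+2}$.

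(ii) Subsets of $K^*$ are handled by Lemma~\ref{transfer}(ii). For a nonempty $Y\subset A^*$,
Lemma~\ref{transfer}(i) and the irrationality of $\alpha$ give $\Delta(Y|K^*)>0$. By Lemma~\ref{primitive},
$\Delta(A^*|K^*\cup Y)\leq0$, that is, $\Delta(Y|K^*)\geq\beta'$. The same holds for $B^*$.

(iii) The function $\lambda$ of $F^*$ is the part of the sum \eqref{sum} that comes from the inner
vertices and the edges of $P$. It is therefore at least $\pi(\overline S\cap P)$, and we apply \eqref{path}.

(iv) We have $\Delta(K^*)\leq\kappa_j+10L\beta$. Lemma~\ref{transfer}(iii) gives
$w(K^*)\leq2\kappa_j+11L\beta$, and bounds $w(A^*|K^*)$ and $w(B^*|K^*)$ by $\kappa_j+4L\beta$. Since
$w_\delta(P|\{x_1,x_2\})\leq s\sigma\leq\beta$, it also gives $w(I^*|K^*\cup A^*\cup B^*)\leq\kappa_j+2\beta$. We
conclude with \eqref{euclid}.

(v) By Lemma~\ref{leaf}, $F[P]$ has a standard copy. Glue to it the standard copies of $F[T_1]$ and $F[T_2]$ along
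$[x_1]$ and $[x_2]$. By Lemma~\ref{glue} and \eqref{free}, we obtain a random copy $\Phi$ of $F^*$ with
\begin{gather*}
h(\Phi_{[T_i]})-h(\Phi_{[R_i]})\gtrsim\delta(T_i|R_i)=\beta'\qquad(i=1,2),\\
h(\Phi)-h(\Phi_{[T_1]})-h(\Phi_{[T_2]})\gtrsim\delta(P)-2\beta=-\theta'.
\end{gather*}
As $\Phi_K$ is constant, Lemma~\ref{select} applies with $R=[R_1]\setminus K$, $R'=[R_2]\setminus K$ and $R''=K$.
\end{proof}

\section{Upper bounds for $d_{k-1}$}\label{results}

We first state what has been proved about hypergraphs. The sum $S_k(\alpha)$ is defined in \eqref{def S}.

\begin{theorem}\label{th hyper}
Let $\alpha=[a_0;a_1,\dots]>0$ be irrational, let $k\geq2$ and $u>\alpha+1$ be integers, and put $\ell=u-a_0-1$.
For $n$ large in terms of $\alpha$, $k$ and $u$, every $u$-uniform hypergraph with $n$ vertices and at least
$n^{-\alpha}\binom nu$ edges has $k$ edges on at most
\begin{equation*}
\alpha(k-1)+1+28u+2^{4-\ell}\min(a_1,k)+80\big(S_k(\alpha)-L_1\big)
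\end{equation*}
vertices. If $\alpha$ is not a Liouville number, this is $\alpha k+O_{\alpha,u}(1)$.
\end{theorem}

\begin{proof}
By \eqref{def W}, the displayed number is $\alpha(k-1)+W+1$. If the first claim fails, (H) holds. By
Propositions~\ref{first} and~\ref{next}, there is then a frame of every even level $j$. Such a frame embeds in $\G$ for
large $n$. It has width at most $W/2$ by \eqref{narrow}, and at least $q_j$ edges. For $q_j\geq k$ this contradicts
\eqref{forbidden}. The last claim follows from Proposition~\ref{prop S}.
\end{proof}

In a code we are free to choose the uniformity, and this takes care of a large $a_1$.

\begin{theorem}\label{th main}
Let $\alpha>0$ and $k\geq2$, and let $n$ be large in terms of $\alpha$ and $k$.
\begin{enumerate}
\item If $\alpha$ is irrational, then $D_k(n,\alpha)\leq\alpha(k+27)+93S_k(\alpha)$.
\item If $\alpha$ is irrational and is not a Liouville number, then
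$\alpha(k-1)\leq D_k(n,\alpha)\leq\alpha k+c(\alpha)$, where $c(\alpha)$ does not depend on $k$.
\item For every $\alpha$, we have $\alpha(k-1)\leq D_k(n,\alpha)<\alpha(k+27)+600\log k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are in Proposition~\ref{prop classical}.

(i) Use Lemma~\ref{sphere} and Theorem~\ref{th hyper} with $\ell=\lceil L_1\rceil$. Then
$u\leq\alpha+L_1+2$ and $2^{4-\ell}\min(a_1,k)\leq8$. The number of vertices is thus at most
$\alpha(k+27)+65+28L_1+80(S_k(\alpha)-L_1)$, and $L_1\geq1$.

(ii) Combine (i) with Proposition~\ref{prop S}.

(iii) Choose an irrational $\alpha'$ with $\alpha<\alpha'<\alpha+1/k$. By (i) and Proposition~\ref{prop S},
\begin{equation*}
D_k(n,\alpha)\leq D_k(n,\alpha')\leq\alpha(k+27)+15+279\log(2k),
\end{equation*}
and $15+279\log(2k)<600\log k$.
\end{proof}

This proves \eqref{main1} and \eqref{main2}. In terms of the size of codes we obtain:

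\begin{corollary}\label{cor}
For fixed $k\geq2$ and $m\geq1$, and for large $n$,
\begin{equation*}
2^{n-m-1}\,n^{-\frac{m-1}{k-1}}\leq A_{k-1}(n,d,m)\leq2^n\,n^{-\frac{m-600\log k}{k+27}}.
\end{equation*}
\end{corollary}

\begin{proof}
The lower bound is Proposition~\ref{prop classical}(i). Let $\alpha=(m-600\log k)/(k+27)$. If $\alpha\leq0$ the
upper bound is trivial. Otherwise Theorem~\ref{th main}(iii) gives $D_k(n,\alpha)<m$.
\end{proof}

Let $n\to\infty$ first, and then let $k\to\infty$ with $m/\log k\to\infty$. Corollary~\ref{cor} shows that the least
redundancy of a code with $d_{k-1}(C)\geq m$ is
\begin{equation*}
(1+o(1))\,\frac mk\,\log n.
\end{equation*}
The Hamming bound of \cite[Section 5.2]{BZ} gives the coefficient $\lceil m/k\rceil-1$ in place of $m/k$. It gives $1$
for $m=2k$, where the true coefficient tends to $2$. It gives $0$ whenever $m\leq k$.

\begin{remark}\leavevmode
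\begin{enumerate}
\item We have not optimized the constants, and the proof gives no explicit threshold for $n$. For each
$\alpha$, Theorem~\ref{th main} improves on \eqref{classical} once $k$ is large. It says nothing new about small $k$
such as $k=4$.
\item Any $k$ distinct words have $d\geq\log k$. Taking $\alpha=1/k$, we see that the order of the term $\log k$
in \eqref{main1} is best possible for a bound that holds uniformly in $\alpha$.
\item For a fixed rational $\alpha$, we do not know whether \eqref{main2} holds. For $\alpha=1$ this is an
analog for codes of the problem of replacing $\log k$ by a constant in the theorem of S\'ark\"ozy and Selkow.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{A} N. Alon, {\em Erasure list-decodable codes and Tur\'an hypercube problems},
Finite Fields Appl. 100 (2024), 102513.

\bibitem{BZ} C. Bachoc and G. Z\'emor, {\em Bounds for binary codes relative to pseudo-distances of $k$ points},
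arXiv:1002.3024.

\bibitem{BES} W. G. Brown, P. Erd\H{o}s and V. T. S\'os, {\em Some extremal problems on $r$-graphs},
in New Directions in the Theory of Graphs, Academic Press, 1973, 53--63.

\bibitem{BC} B. Bukh and D. Conlon, {\em Rational exponents in extremal graph theory},
J. Eur. Math. Soc. 20 (2018), 1747--1757.

\bibitem{CLZ} G. Cohen, S. Litsyn and G. Z\'emor, {\em Upper bounds on generalized distances},
IEEE Trans. Inform. Theory 40 (1994), 2090--2092.

\bibitem{CGLS} D. Conlon, L. Gishboliner, Y. Levanzov and A. Shapira,
{\em A new bound for the Brown--Erd\H{o}s--S\'os problem}, J. Combin. Theory Ser. B 158 (2023), 1--35.

\bibitem{EIL} D. Ellis, M.-R. Ivan and I. Leader, {\em Tur\'an densities for daisies and hypercubes},
Bull. Lond. Math. Soc. 56 (2024), 3838--3853.

\bibitem{ER} P. Erd\H{o}s and R. Rado, {\em Intersection theorems for systems of sets},
J. London Math. Soc. 35 (1960), 85--90.

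\bibitem{JMMS} O. Janzer, A. Methuku, A. Milojevi\'c and B. Sudakov,
{\em Power saving for the Brown--Erd\H{o}s--S\'os problem}, Discrete Analysis (2025).

\bibitem{JST} O. Janzer, B. Sudakov and I. Tomon, {\em Small subgraphs with large average degree},
Combinatorica 44 (2024).

\bibitem{JT} J. R. Johnson and J. Talbot, {\em Vertex Tur\'an problems in the hypercube},
J. Combin. Theory Ser. A 117 (2010), 454--465.

\bibitem{KKL} D. Y. Kang, J. Kim and H. Liu, {\em On the rational Tur\'an exponents conjecture},
J. Combin. Theory Ser. B 148 (2021), 149--172.

\bibitem{K} A. Ya. Khinchin, {\em Continued Fractions}, University of Chicago Press, 1964.

\bibitem{SaSe} G. N. S\'ark\"ozy and S. Selkow, {\em An extension of the Ruzsa--Szemer\'edi theorem},
Combinatorica 25 (2005), 77--84.

\bibitem{ShSp} S. Shelah and J. Spencer, {\em Zero-one laws for sparse random graphs},
J. Amer. Math. Soc. 1 (1988), 97--115.

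\bibitem{Sz} B. Szegedy, {\em An information theoretic approach to Sidorenko's conjecture}, arXiv:1406.6738.

\bibitem{W} V. K. Wei, {\em Generalized Hamming weights for linear codes},
IEEE Trans. Inform. Theory 37 (1991), 1412--1418.

\end{thebibliography}

\end{document}
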